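# Hubs and the Fluctuations of Modularity in Preferential Attachment Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** To judge whether a modularity is significant, one needs its distribution in a null model. We find the large-size limit of this distribution for trees grown by linear preferential attachment, at every fixed degree exponent $\gamma>2$. The Barabási–Albert tree with $S$ nodes has modularity $1-c/\sqrt S$ to leading order, with $c$ strictly larger than the value 2 of a chain. Its fluctuations have order $S^{-2/3}$, are not Gaussian, and are an explicit function of the hub degrees. Varying $\gamma$ reveals two transitions. The $1/\sqrt S$ law holds if and only if $\gamma>5/2$, and the fluctuations are Gaussian if and only if $\gamma\ge7/2$.

---

Networks built without communities can score highly on the modularity of Newman and Girvan [1]. Guimerà, Sales-Pardo and Amaral [2] drew attention to this fact and proposed that observed values be compared with those of random networks. Rigorous estimates have since been found for Erdős–Rényi graphs [3], regular graphs [4] and preferential attachment graphs [5–7]; see [8] for a survey. These estimates locate the typical modularity. A significance test also needs the size and shape of its fluctuations, and for preferential attachment we know of no limit law.

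Trees have a special role in [2]. The formula proposed there for scale-free networks is calibrated by giving the Barabási–Albert (BA) tree [9] the modularity $M=1-2/\sqrt S$ of a chain. A chain can be cut into $\sqrt S$ equal modules. A hub, in contrast, can shed its branches only one link at a time, as in the deterministic "daisy" example of [10]. How much modularity does a hub cost, and when do hubs decide the result? Many trees are known to have modularity close to one [11,12]. The best bounds we know place $1-M$ between $(2-o(1))/\sqrt S$ and $O(\sqrt{\Delta/S})$, where $\Delta$ is the largest degree [4,5]. For the BA tree, they leave the exponent anywhere between $1/4$ and $1/2$.

In this Letter, we answer the question for all linear preferential attachment trees with $2<\gamma<\infty$. For the BA tree, let $\xi_v=\lim k_v/\sqrt S$ be the rescaled degree of node $v$. We prove that, in probability,

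$$
M=1-\frac{c}{\sqrt S}-\frac32\Big(\frac{2}{\pi^2}\Big)^{1/3}\,\frac{\Xi+o(1)}{S^{2/3}},\qquad
\Xi=\lim_{\varepsilon\to0}\Big[\sum_{v:\,\xi_v>\varepsilon}\xi_v^{4/3}-6\varepsilon^{-2/3}\Big],\tag{1}
$$

where $c>2$ is a constant. For general $\gamma$, we obtain the mean modularity in Eq. (18) and the limit laws in Eqs. (22)–(25). Finally, we count the optimal modules and show that their sizes are far from equal. In the BA tree they have order $\sqrt S$ nodes on average, while the module of each fixed early node has order $S^{2/3}$.

&nbsp;

Consider a network with $L$ links and a partition into $r$ modules. If module $s$ has $l_s$ internal links and total degree $d_s$, the modularity of the network is

$$
M=\max\sum_{s=1}^r\Big[\frac{l_s}{L}-\Big(\frac{d_s}{2L}\Big)^2\Big],\tag{2}
$$

with the maximum taken over all partitions. Optimal modules are connected, because splitting a disconnected module increases the sum. For a tree we may therefore optimize over sets $\mathcal C$ of cut links, with $r=|\mathcal C|+1$ and $L=S-1$. This gives the ground-state energy

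$$
H_S\equiv L(1-M)=\min_{\mathcal C}\Big[|\mathcal C|+\frac1L\sum_s(d_s/2)^2\Big].\tag{3}
$$

A module with $n_s$ nodes that touches $b_s$ cut links has $d_s/2=n_s-1+b_s/2$.

Our tree $T_S$ grows from a single root. Each new node links to an existing node $v$ with probability proportional to $k_v+\gamma-3$, where $k_v$ is the degree. As usual, the root is given one extra unit of degree in this rule. The degree distribution has exponent $\gamma$, and $\gamma=3$ is the BA tree. We set

$$
\alpha=\frac1{\gamma-1},\qquad \beta=\frac1{2\gamma-3},\qquad \varphi=\max(1,2\beta).\tag{4}
$$

Thus $\alpha(1+\beta)=2\beta$ and $\beta<\alpha<\min(1,2\beta)$. The values $\gamma=5/2$ and $7/2$ correspond to $\beta=1/2$ and $1/4$. Throughout, $\gamma$ is fixed, $C$ is a constant that may change from line to line, and $\|\cdot\|_q$ is the $L^q$ norm.

*The limiting tree—* Take the infinite rooted tree in which each node $v$ has children $v1,v2,\dots$. Give each node an independent copy $P^{(v)}$ of the split vector $P_j=V_j\prod_{i<j}(1-V_i)$, where the $V_j$ are independent $\mathrm{Beta}(1-\alpha,\,1-\alpha+j\alpha)$ variables. The shares $P_j$ sum to one. Put $X_{\rm root}=1$ and $X_{vj}=X_vP^{(v)}_j$. For any other function of the split vectors, a subscript $v$ denotes its copy computed in the subtree of $v$. We use three known facts.

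(i) Given the split vectors, draw independent infinite paths from the root, each stepping from $v$ to $vj$ with probability $P_j^{(v)}$. Place the $n$th node at the first vacant site of the $n$th path. The resulting sequence of trees has the law of $(T_S)$ [13, Theorem 1.5]. In particular, $X_v$ is the limiting fraction of nodes in the subtree of $v$.

(ii) The share selected by one step has density $(1-\alpha)u^{-\alpha}$ on $(0,1)$ [13, Lemma 4.1]. Hence $B_p\equiv\sum_jP_j^p$ has mean $(1-\alpha)/(p-\alpha)$ for $p>\alpha$. Moreover, the values of $-\ln X_v$ along a path form a Poisson process of rate $1-\alpha$, so for $f\ge0$

$$
\mathbb E\sum_v f(X_v)=f(1)+(1-\alpha)\int_0^1f(u)\,\frac{du}{u^2}.\tag{5}
$$

(iii) Almost surely, $n$ draws from $P$ give $(D+o(1))n^\alpha$ distinct values, and the $j$th largest share is asymptotic to $[D/(\Gamma(1-\alpha)j)]^{1/\alpha}$. The random variable $D>0$ has moments [14, Sec. 3.3]

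$$
\mathbb E D^q=\frac{\Gamma(2-\alpha)\,\Gamma(1/\alpha+q)}{\Gamma(1/\alpha)\,\Gamma(2-\alpha+q\alpha)}.\tag{6}
$$

It follows that $k_v/S^\alpha\to\xi_v\equiv D_vX_v^\alpha$ almost surely.

Let $R_k$ be the sum of all shares except the $k$ largest. For integers $q,k\ge1$ and fixed $p\in(\alpha,1]$,

$$
\|R_k\|_q\le C(q/k)^{1/\alpha-1},\qquad \|B_p\|_q\le Cq^{1-p},\tag{7}
$$

with $C$ independent of $q$ and $k$. The first bound follows from $R_k\le\prod_{j\le k}(1-V_j)$, because the Beta moments give $\|1-V_j\|_q\le1-(1-\alpha)/(q+1+j\alpha)$. For the second, the $q$ largest shares contribute at most $q^{1-p}$ to $B_p$. Those of rank in $(k,2k]$ contribute at most $k^{1-p}R_k^p$, and we sum over $k=q,2q,4q,\dots$.

A finite set $\mathcal C$ of links cuts the infinite tree into modules. Let $\mu_s$ be the probability that a path eventually stays in module $s$. At scale $x$, we call $m_s=x\mu_s$ the mass of the module and $xX_v$ the mass of node $v$. The analogue of Eq. (3) is

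$$
\Phi_x(\mathcal C)=|\mathcal C|+\sum_sm_s^2,\qquad F(x)=\min_{\mathcal C}\Phi_x(\mathcal C)\le x^2.\tag{8}
$$

Undoing a cut just above $v$ lowers $\Phi_x$ whenever $2x^2X_v<1$. By Eq. (5), only finitely many links escape this condition, so the minimum is attained.

*The cost of a hub—* Define the cost of the root by $t(z)=F(z)-\sum_jF_j(zP_j)$. Since $|t(z)|\le z^2$ and $\mathbb EB_2<1$, iteration gives $F(x)=\sum_vt_v(xX_v)$.

One strategy is to cut off the $k$ largest branches, partition each of them optimally, and leave all the others whole. Therefore

$$
t(z)\le h(z)\equiv\min_{k\ge0}\,(k+z^2R_k^2).
$$

By (iii), $R_k^2\sim Ak^{1-1/\beta}$ with $A=[\alpha/(1-\alpha)]^2[D/\Gamma(1-\alpha)]^{2/\alpha}$. Writing $k=uz^{2\beta}$ reduces the problem to minimizing $u+Au^{1-1/\beta}$. The minimizer is unique, and there the two terms equal $(1-\beta)W$ and $\beta W$, where

$$
W=KD^{1+\beta},\qquad K=\frac{[2\alpha/(1-\alpha)]^\beta}{(1-\beta)\,\Gamma(1-\alpha)^{1+\beta}}.\tag{9}
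$$

Thus $h(z)/z^{2\beta}\to W$ almost surely. Taking $k=\lceil z^{2\beta}\rceil$ in Eq. (7) shows that this ratio is bounded in every $L^q$ for $z\ge1$, so it also converges in every $L^q$.

No other strategy does much better. Call branch $j$ heavy if $zP_j>1$ and light otherwise. For any $\mathcal C$, let $m'$ and $m''$ be the masses of the root's module that lie in heavy and in light branches. Let $k$ count the heavy branches together with the light branches that contain a cut, the link to the root included. Then $m''\ge zR_k$, and

$$
\Phi_z(\mathcal C)\ge\sum_jF_j(zP_j)-e(z)+k+m''^2+2m'm'',\qquad e(z)\equiv\sum_j\min(1,z^2P_j^2).\tag{10}
$$

Indeed, $m'^2$ is at least the sum of the squares of its parts, so each heavy branch contributes at least $F_j(zP_j)$. Each light branch with a cut contributes at least 1. The term $e(z)$ pays for counting the heavy branches in $k$ and for adding the values $F_j(zP_j)\le z^2P_j^2$ of the light ones.

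Hence $h-e\le t\le h$. Since $e(z)\le\min(z^2,z^pB_p)$ for any $p$ between $\alpha$ and $\min(1,2\beta)$, we conclude that

$$
\|t(z)\|_2\le C\min(z^2,z^{2\beta}),\qquad t(z)/z^{2\beta}\to W\ \text{ in }L^2.\tag{11}
$$

A fixed node $v$ therefore costs asymptotically $U_vx^{2\beta}$, where

$$
U_v\equiv W_vX_v^{2\beta}=K\xi_v^{1+\beta}
$$

depends only on its rescaled degree.

*Finite trees—* We now compare $H_S$ with $F(x)$ at $x=\sqrt S$. Call an event negligible if its probability is $O(x^{-q})$ for every $q$. Both energies are at most $S$, so negligible events do not affect our moment estimates. Let $\mathcal C$ minimize $\Phi_x$, and fix a small $\varepsilon>0$. We first show that, outside a negligible event,

$$
F(x)\le x^{\varphi+\varepsilon},\qquad \max_sm_s\le x^{\beta+\varepsilon},\qquad \mathrm{height}(T_S)+2\le x^\varepsilon.\tag{12}
$$

For the first bound, take $p\in(\varphi,2)$ and let $A'=\sup_zh(z)/z^p$. This variable has all moments, as one sees by using the monotonicity of $h$ on dyadic intervals. We have $F(x)\le x^p\sum_vA'_vX_v^p$. Jensen's inequality with weights $X_v$ bounds the $q$th moment of generation $n$ of this sum by $\mathbb E[A'^q]\,(\mathbb EB_{1+q(p-1)})^n$, which decays geometrically. Now take $p$ close to $\varphi$ and apply Markov's inequality.

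For the second bound, consider a module of mass $m>2$. Each internal link splits it into masses $u\le m/2$ and $m-u$. Optimality requires $2u(m-u)\le1$, so $u\le1/m$. Descend from the top of the module as long as some branch holds more than half of its mass. At the final node $v$, the part above $v$ and the part in each branch have mass at most $1/m$. For $p\in(\alpha,1)$, it follows that

$$
m/2\le\sum_j\min(xX_{vj},1/m)\le m^{p-1}x^p\sup_vX_v^pB_{p,v}.
$$

The supremum has all moments, by Eqs. (5) and (7). Also, $p/(2-p)\to\beta$ as $p\to\alpha$, so Markov's inequality applies again.

For the third bound, a node at depth $n+1$ requires two of the $S$ paths to agree for $n$ steps. This has probability at most $S^2(\mathbb EB_2)^n$.

Next, apply the cuts $\mathcal C$ to $T_S$. Let $N_s$ be the number of the first $S$ paths that eventually stay in module $s$, and let $b_s^-$ count the cut links hanging just below $s$. A node placed in $s$ whose path leaves $s$ is an ancestor of one of these links. Under Eq. (12), therefore,

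$$
d_s/2\le N_s+x^\varepsilon b_s^-,\qquad \sum_sb_s^-\le x^{\varphi+\varepsilon}.
$$

Given the split vectors, $(N_s)$ is multinomial with means $xm_s$. Chernoff's bound gives $\max_s N_s\le2x^{1+\beta+\varepsilon}$ outside a negligible event. Since $\varphi<1+\beta$, we obtain

$$
H_S\le|\mathcal C|+\frac1L\sum_sN_s^2+O(x^{\beta+\varphi-1+4\varepsilon}).
$$

The conditional mean of $L^{-1}\sum_sN_s^2$ is $\sum_sm_s^2+S/L$. Its conditional variance is at most

$$
L^{-2}\Big(2S^2\sum_s\mu_s^2+4S^3\sum_s\mu_s^3\Big)=O\big(1+F(x)\max_sm_s/x\big).
$$

For small $\varepsilon$ this proves

$$
\|(H_S-F(x))_+\|_2=o(x^{2\beta}),\qquad \|H_S\|_2=O(x^{\varphi+\varepsilon}).\tag{13}
$$

For the reverse comparison, let $\mathcal C^*$ be any minimizer in Eq. (3), chosen as a function of $T_S$, and apply it to the infinite tree. Multiply all attachment weights by $\alpha$. Module $s$ then has weight $w_s=n_s-\alpha+\alpha b_s^-$, out of a total of $S-\alpha$. Each later node adds one unit to the module that it joins. This is a Pólya urn, so given $T_S$ the limiting fraction $\mu_s$ is $\mathrm{Beta}(w_s,S-\alpha-w_s)$. Consequently,

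$$
\mathbb E[m_s^2\mid T_S]=\frac{S\,w_s(w_s+1)}{(S-\alpha)(S+1-\alpha)}\le\frac1L\Big(\frac{d_s}2+2+\big(\alpha-\tfrac12\big)_+b_s^-\Big)^2.
$$

If $\alpha\le1/2$, summing over $s$ gives $\mathbb E[\Phi_x(\mathcal C^*)\mid T_S]\le H_S+O(1)$. If $\alpha>1/2$, use $\sum_s b_s^-\le H_S\le L$ and $d_s\le2\sqrt{LH_S}$. The error is then $O(1+H_S^{3/2}/x)$, with mean $O(x^{3\varphi/2-1+2\varepsilon})$ by Eq. (13). In this case $1/3<\beta<1$, so $3\varphi/2-1<2\beta$. In both cases,

$$
\mathbb E\,\Phi_x(\mathcal C^*)\le\mathbb EH_S+o(x^{2\beta}).\tag{14}
$$

Because $\Phi_x(\mathcal C^*)\ge F(x)$ and $|S(1-M)-H_S|\le1$, Eqs. (13) and (14) yield

$$
\mathbb E\big|S(1-M)-F(x)\big|=o(S^\beta),\qquad \mathbb E\big[\Phi_x(\mathcal C^*)-F(x)\big]=o(S^\beta).\tag{15}
$$

*Mean modularity—* It remains to add up the costs of the nodes. Sums of this kind are standard for random trees [15]. Transitions away from Gaussian behavior are known for fragmentation and branching processes [16,17], and for recurrences with growing costs [18]. We borrow the centering technique of this literature and prove the estimates that we need.

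A *score of order $a$*, with $\alpha<a<2$, is a function $\psi(z)$ of $z$ and the split vectors that satisfies $\|\psi(z)\|_2\le C\min(z^2,z^a)$. Write $\bar\psi(z)=\mathbb E\psi(z)$. By Eq. (5), the total $Y(x)=\sum_v\psi_v(xX_v)$ has mean

$$
y(x)=\bar\psi(x)+xG(x),\qquad G(x)=(1-\alpha)\int_0^x\bar\psi(z)\,\frac{dz}{z^2}.\tag{16}
$$

Call the score *hub-like* if $a=2\beta$ and $\psi(z)/z^{2\beta}\to W$ in $L^2$. Put $\kappa=\mathbb EW$ and, for $\beta\ne1/2$, put $\kappa'=\kappa(2\beta-\alpha)/(2\beta-1)$. Both constants are explicit by Eqs. (6) and (9). For a hub-like score, Eq. (16) gives

$$
y(x)=\begin{cases}G(\infty)\,x+(\kappa'+o(1))\,x^{2\beta},&\beta<1/2,\\ (\kappa/3+o(1))\,x\ln x,&\beta=1/2,\\ (\kappa'+o(1))\,x^{2\beta},&\beta>1/2.\end{cases}\tag{17}
$$

The cost $t$ is hub-like by Eq. (11). At $\gamma=5/2$ we have $K=4\Gamma(1/3)^{-3/2}$ and $\mathbb ED^{3/2}=3/\sqrt\pi$. With Eq. (15), we arrive at

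$$
1-\mathbb EM=\begin{cases}c\,S^{-1/2}+(\kappa'+o(1))\,S^{\beta-1},&\gamma>5/2,\\[4pt] \dfrac{2+o(1)}{\sqrt\pi\,\Gamma(1/3)^{3/2}}\,\dfrac{\ln S}{\sqrt S},&\gamma=5/2,\\[8pt] (\kappa'+o(1))\,S^{\beta-1},&2<\gamma<5/2,\end{cases}\tag{18}
$$

where $c=(1-\alpha)\int_0^\infty z^{-2}\,\mathbb Et(z)\,dz$.

To compare $c$ with its value for a chain, note that an optimal partition satisfies $F(x)+1-2x=\sum_s(m_s-1)^2$. Call a node *rigid* if its mass lies in $(4,5]$ and all of its shares are below $1/50$. The condition on the shares has positive probability, since it holds when sufficiently many initial $V_j$ lie in $(1/100,1/50)$. By Eq. (5), the mean number of rigid nodes is proportional to $x$ for $x>5$.

The subtrees of rigid nodes are disjoint. One that contains a cut also contains a module of mass at most $0.1$. A module that contains $n\ge1$ uncut ones has $(m_s-1)^2\ge(4n-1)^2\ge n$. Each rigid node thus adds at least $0.81$ to $\sum_s(m_s-1)^2$, and **$c>2$ for every $\gamma>5/2$.**

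*Fluctuations due to hubs—* For a score of order $a$, define

$$
\begin{aligned}\chi(z)&=\psi(z)+\sum_jy(zP_j)-y(z)\\&=\psi(z)-\bar\psi(z)+\sum_j\bar\psi(zP_j)-\sum_jzP_j\,[G(z)-G(zP_j)].\end{aligned}\tag{19}
$$

The first line shows that $\mathbb E\chi(z)=0$. Since $|y(z)|\le Cz^2$, it also telescopes to $Y(x)-y(x)=\sum_v\chi_v(xX_v)$. In the second line, both sums are at most $C\min(z^2,z^aB_p)$ in absolute value, for any $p$ between $\alpha$ and $\min(1,a)$. Hence $\chi$ is again a score of order $a$.

Every score $\chi$ with mean zero satisfies

$$
\Big\|\sum_v\chi_v(xX_v)\Big\|_2\le C\sqrt x\sum_{i\in\mathbb Z:\ 2^i<2x}2^{-i/2}\sup_{2^{i-1}<z\le2^i}\|\chi(z)\|_2.\tag{20}
$$

To see this, put $v$ in class $(i,\ell)$ if its mass and those of exactly $\ell$ of its ancestors lie in $(2^{i-1},2^i]$. Nodes in one class have disjoint subtrees, so their terms are orthogonal. Class $(i,0)$ has at most $2^{1-i}x$ nodes. A node of class $(i,\ell+1)$ takes more than half the mass of a parent of class $(i,\ell)$. The mean size of class $(i,\ell)$ is therefore at most $2^{1-i}x\rho^\ell$, where $\rho=\Pr(\max_jP_j>1/2)<1$. The triangle inequality over classes gives Eq. (20). In particular, $\|Y-y\|_2$ is $O(x^a)$ if $a>1/2$ and $O(\sqrt x)$ if $a<1/2$.

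For a hub-like score, dominated convergence in Eq. (19) shows that $\chi(z)/z^{2\beta}$ converges in $L^2$ to

$$
\eta=W+\kappa(B_{2\beta}-1)-(1-\alpha)\kappa\sum_jP_j\int_{P_j}^1u^{2\beta-2}\,du.\tag{21}
$$

This variable has mean zero and depends only on the root's split vector. By Eq. (6), $\|W\|_q$ has order $q^{1-\beta}$ as $q\to\infty$. By Eq. (7), the other terms have norm $O(q^{1-p})$ with $p>\alpha>\beta$. Hence $\|\eta\|_q$ has order $q^{1-\beta}$, and in particular $\operatorname{Var}\eta>0$.

Let $Z_x=\sum_{v:\,xX_v>1}X_v^{2\beta}\eta_v$, a sum of orthogonal terms. If $\beta>1/4$, then $\mathbb E\sum_vX_v^{4\beta}<\infty$, so $Z_x$ converges in $L^2$ to a nonconstant limit $Z$. Applying Eq. (20) to $\chi(z)-z^{2\beta}\eta\,\mathbf 1_{z>1}$ gives $(Y-y)/x^{2\beta}\to Z$ in $L^2$.

The limit is the same for every hub-like score. We apply this once to $t$ and once to $Wz^{2\beta}\mathbf 1\{Wz^{2\beta}>1\}$, which is hub-like because it is at most $W^{1/\beta}z^2$. With Eq. (15) we obtain, for $2<\gamma<7/2$,

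$$
S^{1-\beta}\,(\mathbb EM-M)\ \xrightarrow{L^1}\ Z=\lim_{\varepsilon\to0}\Big[\sum_{v:\,U_v>\varepsilon}U_v-\mathbb E\!\sum_{v:\,U_v>\varepsilon}U_v\Big],\tag{22}
$$

where the last limit is in $L^2$.

For $\gamma=3$, the second score has $G(\infty)=\frac32\mathbb EW^{3/2}=6K^{3/2}$. Equation (17) then identifies $\kappa'+Z$ with $K\Xi$, which proves Eq. (1). For $2<\gamma<5/2$, Eq. (5) gives $\mathbb E\sum_vU_v=\kappa'$, so the leading term is itself random:

$$
S^{1-\beta}(1-M)\ \xrightarrow{L^1}\ K\sum_v\xi_v^{1+\beta}.\tag{23}
$$

**The limit $Z$ is never Gaussian.** For $\beta>1/2$, it is bounded below. For $\beta<1/2$, its conditional mean given the root's split vector is $\eta$, so $\|Z\|_q\ge\|\eta\|_q$ grows faster than $\sqrt q$.

For $\beta=1/2$, we have $Z=\eta+\sum_jP_jZ^{(j)}$ with independent copies $Z^{(j)}$. If $Z$ were Gaussian with variance $\sigma^2>0$, its Laplace transform would give

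$$
\mathbb E\exp\big[-\lambda\eta-\lambda^2\sigma^2(1-B_2)/2\big]=1\quad\text{for all }\lambda>0.
$$

Here the negative part of $\eta$ satisfies $\eta_-\le\kappa\sum_jP_j\ln(1/P_j)$. The Cauchy–Schwarz inequality, with $\sum_jP_j(1-P_j)=1-B_2$, gives $\eta_-^2\le C(1-B_2)B_p$ for $p\in(\alpha,1)$. The integrand is thus at most $e^{CB_p}$, which is integrable by Eq. (7). It tends to zero as $\lambda\to\infty$, a contradiction.

*Gaussian fluctuations—* Let $\beta<1/4$, and fix $\lambda\ge1$. For $x>\lambda$, let $\Lambda$ be the set of nodes of mass at most $\lambda$ whose parents have mass above $\lambda$. With $\psi=t$,

$$
F(x)-y(x)=\sum_{v:\,xX_v>\lambda}\chi_v(xX_v)+\sum_{v\in\Lambda}\big[F_v(xX_v)-y(xX_v)\big].
$$

By Eq. (20), the first sum has $L^2$ norm at most $C\sqrt x\,\lambda^{2\beta-1/2}$.

Condition on the split vectors of the nodes of mass above $\lambda$. The terms of the second sum are then independent, centered and bounded by $\lambda^2$. Writing $\nu(z)=\operatorname{Var}F(z)\le z^4$, their total variance is the total of the score

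$$
\mathbf 1_{z>\lambda}\sum_{j:\,zP_j\le\lambda}\nu(zP_j)\ \le\ \mathbf 1_{z>\lambda}\,\lambda^4z^{2\beta}B_{2\beta}.
$$

By Eqs. (16) and (20), this total divided by $x$ converges in $L^2$ to a constant $\sigma_\lambda^2$. Lindeberg's theorem shows that the second sum divided by $\sqrt x$ converges in law to $\mathcal N(0,\sigma_\lambda^2)$. The bound on the first sum makes $\sigma_\lambda$ a Cauchy family as $\lambda\to\infty$. If $\sigma$ is its limit, then $\operatorname{Var}F(x)/x\to\sigma^2$, and $(F-y)/\sqrt x$ converges in law to $\mathcal N(0,\sigma^2)$.

To see that $\sigma>0$, take $\lambda=5$ and consider $v\in\Lambda$ with mass $z\in(4,5]$. The mean number of such nodes is at least proportional to $x$, since each node of mass in $(9,10]$ has such a child with probability bounded below. Let $F^{\rm out}$ be the minimum energy after the subtree of $v$ is deleted. Restricting a partition gives one of the following inequalities, and cutting above $v$ gives the other:

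$$
0\le F(x)-F^{\rm out}-F_v(z)\le1.
$$

If $v$ is rigid, then $F_v(z)=z^2$, by the remark after Eq. (8). If its first share lies in $[0.4,0.6]$, then $F_v(z)\le1+0.52z^2\le z^2-6$. Both events have fixed positive probability. Under our conditioning, the expectation of $F(x)$ given the subtree of $v$ therefore has variance bounded away from zero. The variance of a function of independent subtrees is at least the sum of these variances, so $\sigma>0$.

Equations (15) and (17) now give, for $\gamma>7/2$,

$$
S^{3/4}\big(1-M-c/\sqrt S\big)\ \xrightarrow{d}\ \mathcal N(0,\sigma^2),\qquad\sigma>0.\tag{24}
$$

At $\beta=1/4$, split $\chi$ into $\chi'=t-h-\mathbb E(t-h)$ and a remainder $\chi''$. Since $|t-h|\le e$ and $\alpha=2/5$, the score $\chi'$ has some order below $1/2$ and contributes $O(\sqrt x)$ in $L^2$. The difference $\chi''(z)-\sqrt z\,\eta\mathbf 1_{z>1}$ is centered and depends only on the root's split vector, so all of its copies are orthogonal. Its second moment is $o(z)$ at infinity, and by Eq. (5) its total has variance $o(x\ln x)$. Hence $F(x)-cx=\sqrt x\,Z_x+o(\sqrt{x\ln x})$ in $L^2$.

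Revealing the split vectors in order of decreasing node mass makes $Z_x$ a sum of martingale differences. Their conditional variances add up to $\operatorname{Var}\eta\,\sum_{xX_v>1}X_v$. Equations (16) and (20), applied to the score $z\mathbf 1_{z>1}$, show that the last sum is $(3/5+o(1))\ln x$ in probability. The fourth moments add up to at most $\mathbb E\eta^4\,\mathbb E\sum_vX_v^2<\infty$. These are the variance and Lyapunov conditions of the martingale central limit theorem [19, Corollary 3.1] for $Z_x/\sqrt{\ln x}$. For $\gamma=7/2$, therefore,

$$
\frac{S^{3/4}}{\sqrt{\ln S}}\big(1-M-c/\sqrt S\big)\ \xrightarrow{d}\ \mathcal N\big(0,\tfrac3{10}\operatorname{Var}\eta\big).\tag{25}
$$

*Optimal modules—* Finally, we describe an arbitrary optimal partition $\mathcal C^*$ of $T_S$. All limits in this part are in probability. The results above imply that $F(\theta x)/F(x)\to\theta^\varphi$ for each fixed $\theta>0$, and that $\Phi_x(\mathcal C^*)/F(x)\to1$. On the other hand,

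$$
F(\theta x)\le|\mathcal C^*|+\theta^2\big[\Phi_x(\mathcal C^*)-|\mathcal C^*|\big].
$$

Divide by $F(x)$, let $S\to\infty$, and then let $\theta\to1$ from both sides. The optimal number of modules $r^*$ satisfies

$$
\frac{r^*}{S(1-M)}\to1-\frac\varphi2.\tag{26}
$$

In particular, $r^*\sim(c/2)\sqrt S$ for $\gamma>5/2$.

Now fix a node $v$. Let $m_{\rm in}$ and $m_{\rm out}$ be the masses of its module inside and outside its subtree, and let $\Phi^{\rm in}$ be the energy of $\mathcal C^*$ restricted to that subtree. Cutting above $v$ and repartitioning the subtree optimally cannot bring the total energy below $F(x)$. By Eq. (15),

$$
\big[\Phi^{\rm in}-F_v(xX_v)\big]+2m_{\rm in}m_{\rm out}\le1+o(x^{2\beta}),
$$

and both terms on the left are nonnegative. Equation (10) at $z=xX_v$ then gives

$$
k+m''^2+2m'm''\le(W_v+o(1))\,z^{2\beta},\qquad m''\ge zR_{k,v}.
$$

The minimizer leading to Eq. (9) is unique, so this forces $m''^2\sim\beta W_vz^{2\beta}$ and $m'=o(z^\beta)$. Hence $m_{\rm in}\sim\sqrt{\beta U_v}\,x^\beta$ and $m_{\rm out}=o(x^\beta)$.

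This holds for every site of the infinite tree, and so for the node with any fixed arrival time. For its module $s$, the Beta law gives $(S-\alpha)\mu_s=w_s+O(\sqrt{w_s})$ in probability. Moreover, $|w_s-n_s|\le H_S+1=o(x^{1+\beta})$. The module of each fixed node $v$ therefore has size

$$
n_s\sim\sqrt{\beta K}\,(\xi_vS)^{(1+\beta)/2}.\tag{27}
$$

*Conclusions—* A hub of degree $k$ of order $S^\alpha$ costs asymptotically $K(k/S)^{1+\beta}$ in modularity. In linear preferential attachment trees, these costs set the leading term of $1-M$ when $\gamma<5/2$ and its fluctuations when $\gamma<7/2$. The BA tree lies between the two thresholds. It has the exponent proposed in [2], but a larger constant, more modules, and modules of very unequal size.

The difference matters for significance tests. For the BA tree, the chain formula is off by $(c-2)/\sqrt S$, which exceeds the scale of the fluctuations by a factor of order $S^{1/6}$. Even with the correct mean, a Gaussian null distribution is asymptotically valid only for $\gamma\ge7/2$. Below that value, Eq. (22) supplies the null distribution in terms of the hub degrees. We have not found closed forms for $c$ or $\sigma$, and our proofs do not cover networks in which each new node brings two or more links.

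---

[1] M. E. J. Newman and M. Girvan, Phys. Rev. E **69**, 026113 (2004).

[2] R. Guimerà, M. Sales-Pardo, and L. A. N. Amaral, Phys. Rev. E **70**, 025101(R) (2004); arXiv:cond-mat/0403660.

[3] C. McDiarmid and F. Skerman, *Modularity of Erdős–Rényi random graphs*, arXiv:1808.02243.

[4] C. McDiarmid and F. Skerman, *Modularity of regular and treelike graphs*, arXiv:1606.09101, Proposition 10 and Theorem 11.

[5] L. Ostroumova Prokhorenkova, P. Prałat, and A. Raigorodskii, *Modularity of complex networks models*, arXiv:1701.03141, Theorems 5 and 10.

[6] K. Rybarczyk and M. Sulkowska, *Modularity of preferential attachment graphs*, arXiv:2501.06771.

[7] C. McDiarmid, K. Rybarczyk, F. Skerman, and M. Sulkowska, *Note on edge expansion and modularity in preferential attachment graphs*, arXiv:2601.05953.

[8] C. McDiarmid and F. Skerman, *Modularity and random graphs*, arXiv:2509.22066.

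[9] A.-L. Barabási and R. Albert, Science **286**, 509 (1999).

[10] J. I. Alvarez-Hamelin, M. G. Beiró, and J. R. Busch, *On weakly optimal partitions in modular networks*, arXiv:1008.3443.

[11] F. de Montgolfier, M. Soto, and L. Viennot, *Asymptotic modularity of some graph classes*, in Proc. ISAAC (2011).

[12] J. P. Bagrow, Phys. Rev. E **85**, 066118 (2012).

[13] S. Janson, Combin. Probab. Comput. **28**, 81 (2019); arXiv:1706.05487.

[14] J. Pitman, *Combinatorial Stochastic Processes*, Lecture Notes in Mathematics 1875 (Springer, 2006).

[15] C. Holmgren and S. Janson, Probab. Surv. **14**, 53 (2017); arXiv:1601.03691.

[16] S. Janson and R. Neininger, *The size of random fragmentation trees*, arXiv:math/0609350.

[17] A. Iksanov, K. Kolesko, and M. Meiners, *Asymptotic fluctuations in supercritical Crump–Mode–Jagers processes*, arXiv:2109.00867.

[18] H.-K. Hwang and R. Neininger, SIAM J. Comput. **31**, 1687 (2002).

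[19] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application* (Academic Press, 1980).
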